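# Anonymous Bundle Prices That Withstand Arbitrage at a Bounded Markup

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wurman and Wellman showed that anonymous bundle prices can support an efficient allocation, provided a regulator stops buyers from combining or dividing bundles. We replace this prohibition with a markup: any coalition may buy any bundles and redistribute their items, at $\alpha$ times the posted prices. We assume monotone valuations, quasilinear utility, and an auctioneer who may leave items unsold. For every $\alpha>1$, we construct an anonymous-price equilibrium from which no coalition gains by such a deviation, and whose welfare is at least $1-1/\sqrt{\alpha}$ of the optimum. This worst-case loss is optimal within a factor of five for every $\alpha>1$. As $\alpha$ decreases to one, the fraction retained is also optimal, within a factor $O(\log\frac1{\alpha-1})$. With no markup, no positive fraction can be guaranteed.

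**Categories and Subject Descriptors**

J.4 [**Social and Behavioral Sciences**]: Economics

**Keywords**

Combinatorial auctions, anonymous prices, arbitrage, collusion.

## 1. INTRODUCTION

A seller who posts prices for packages seldom controls what happens after the sale. A firm that wants a large computer can buy two small ones and pool the parts. Several firms that each need one part can share the cost of a complete machine. We call the first practice *assembly* and the second *division*. A coalition of buyers can do both at once.

Wurman and Wellman [14] proved that every market with monotone valuations has anonymous bundle prices supporting the efficient allocation. In their equilibrium each agent chooses a single bundle for its own use. They observe that assembly and division may be profitable at these prices, so that a regulator may be needed.

Table 1 shows that a better choice of prices does not remove the difficulty. Agent 2 will pay at most 1 for B. Agent 1 would be just as happy with B, so A also costs at most 1. Agent 3 can therefore assemble a pair worth 9 for at most 2, whatever the posted price of AB.

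| | A | B | AB |
|---|---|---|---|
| Agent 1 | 10* | 10 | 10 |
| Agent 2 | 0 | 1* | 1 |
| Agent 3 | 0 | 0 | 9 |

**Table 1: All prices supporting the efficient allocation (asterisks) invite assembly.**

The strongest general remedy known to us is due to Feldman, Gravin, and Lucier [7]. By leaving some items unsold, they obtain prices that resist assembly and retain half of the optimal welfare. Their bundles are indivisible by assumption, so division must still be prohibited.

We allow both practices, by coalitions of any size, and ask how much enforcement is needed. A coalition that recombines bundles pays $\alpha$ times their posted prices. The markup may represent a repackaging fee or an expected fine, and an absolute prohibition corresponds to $\alpha=\infty$. Ordinary purchases carry no markup, and the equilibrium condition of [14] must hold exactly.

Let $\rho(\alpha)$ be the largest fraction of optimal welfare that such equilibria can guarantee over all markets with monotone valuations and quasilinear utility, when items may be left unsold. We prove that

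$$
1-\frac1{\sqrt\alpha}\;\le\;\rho(\alpha)\;\le\;1-\frac1{2\sqrt{2\alpha}+2}\qquad(\alpha>1).
$$

The lower bound strengthens the existence theorem of [14]. In any fixed market, our construction supports an exactly efficient allocation once $\alpha$ is large enough, and the resulting prices also resist every coalition at that finite markup.

The lower bound vanishes as $\alpha$ approaches one, and we show that it must:

$$
\rho(\alpha)=O\!\left((\alpha-1)\log\frac1{\alpha-1}\right)\ \text{ as }\alpha\downarrow1,\qquad\text{and}\qquad\rho(1)=0 .
$$

Thus every fixed positive markup permits a constant welfare guarantee, independent of the size of the market, whereas the markup-free guarantee of [7] cannot be extended to coalitions. We also show that assembly alone, or division alone, forces a loss of only $\Theta(1/\alpha)$. The square root comes from their combination.

Section 2 defines the model. Section 3 constructs the prices and proves their properties. Section 4 establishes the limits on what any prices can achieve, and Section 5 discusses related work.

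## 2. MODEL

There is a set $\mathcal J$ of $n\ge1$ items and a set $\mathcal I$ of $m$ agents. A bundle is a subset of $\mathcal J$. Agent $i$ has quasilinear utility and a monotone valuation $v_i$ with $v_i(\emptyset)=0$. An *allocation* $f$ assigns disjoint bundles $f_i$ to the agents. It need not use every item. Its welfare is $V(f)=\sum_i v_i(f_i)$, and $V^*$ is the maximum welfare.

A *price lattice* $\pi$ assigns a price $\pi_b\ge0$ to every bundle, with $\pi_\emptyset=0$. Following [14], we say that $\pi$ *supports* $f$, and call $(f,\pi)$ an *equilibrium*, if every agent's surplus satisfies

$$
s_i:=v_i(f_i)-\pi_{f_i}=\max_b\,[v_i(b)-\pi_b]. \tag{1}
$$

In equilibrium, agents with the same valuation have the same surplus. An agent who receives zero value has zero surplus and pays nothing.

A *deviation* consists of a coalition $C\subseteq\mathcal I$, a collection $P$ of purchased bundles, and pairwise disjoint bundles $c_i\subseteq\bigcup_{b\in P}b$ for $i\in C$. For $\alpha\ge1$, an equilibrium is *$\alpha$-proof* if every deviation satisfies

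$$
\sum_{i\in C}v_i(c_i)-\alpha\sum_{b\in P}\pi_b\;\le\;\sum_{i\in C}s_i. \tag{2}
$$

Members may make side payments, which is why (2) compares totals. The markup applies to all bundles in $P$, including any that were assigned to members of $C$.

A deviation is an *assembly* if $|C|=1$, and a *division* if $|P|=1$. An equilibrium is $\alpha$-proof *against assembly*, or *against division*, if (2) holds for all deviations of that kind.

For each market with $V^*>0$, take the largest value of $V(f)/V^*$ over its $\alpha$-proof equilibria. The infimum over markets is $\rho(\alpha)$. We define $\rho_{\rm asm}(\alpha)$ and $\rho_{\rm div}(\alpha)$ in the same way for the two restricted kinds of deviation.

## 3. EQUILIBRIUM PRICES

Condition (2) calls for high prices, so that bundles are costly to acquire, and for high surpluses, so that agents have little reason to deviate. We obtain both by setting aside a sequence of spare bundles for each agent, with geometrically decreasing weights.

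### 3.1 Construction

Fix $\theta\in(0,1)$. The first two steps apply the method of [14] to an enlarged market.

**Step 1.** Replace agent $i$ by $n+1$ copies $(i,0),\dots,(i,n)$, where copy $(i,r)$ has valuation $\theta^r v_i$. Find disjoint bundles $b_{i,r}$ that maximize

$$
\sum_i\sum_{r=0}^n\theta^r v_i(b_{i,r}). \tag{3}
$$

Allocate $f_i=b_{i,0}$ to agent $i$. The other bundles remain unsold.

**Step 2.** Let $G$ be the list of all $m(n+1)$ bundles $b_{i,r}$, including the empty ones. Let $F(G)$ be the maximum value of an assignment of one member of $G$ to each copy. This equals the maximum in (3). Choose any solution of

$$
\begin{aligned}
&s_{i,r}+p_g\ge\theta^r v_i(g)\quad\text{for all copies }(i,r)\text{ and all }g\in G,\\
&s_{i,r}\ge0,\qquad p_g\ge0,\qquad \sum_{i,r}s_{i,r}+\sum_g p_g=F(G).
\end{aligned}\tag{4}
$$

Solutions exist by duality for the assignment problem [12]. In every solution, the first constraint is tight on each pair of every optimal assignment. Write $p_i$ for the price of $b_{i,0}$.

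**Step 3.** With $\Lambda=\sum_i v_i(\mathcal J)$, set

$$
\pi_b=\begin{cases}0&\text{if }b=\emptyset,\\ p_i&\text{if }\emptyset\ne b\subseteq f_i,\\ \Lambda&\text{otherwise.}\end{cases} \tag{5}
$$

Let $\overline\pi$ and $\underline\pi$ be the lattices obtained from the solutions of (4) that maximize and minimize $\sum_g p_g$. Since the solution set is convex, the construction also yields $k\overline\pi+(1-k)\underline\pi$ for every $k\in[0,1]$. These are the counterparts of the $k$-bundle prices of [14].

### 3.2 Properties

Given an allocation to the copies, let $y_{i,r}$ be the value under $v_i$ of the bundle held by $(i,r)$, and define

$$
t_i=\sum_{r=1}^n\theta^{r-1}y_{i,r},\qquad u_i=(1-\theta)t_i,\qquad d_i=y_{i,0}-u_i .
$$

Agent $i$ contributes $y_{i,0}+\theta t_i$ to (3). The first lemma shows that $u_i$ is a floor on the agent's surplus and $\theta d_i$ is a floor on its payment.

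**LEMMA 1.** *Let $G$ be any list of $m(n+1)$ disjoint bundles. Take an optimal assignment of $G$ to the copies and a solution of (4) for $G$. Let $p_i$ be the price of the bundle held by $(i,0)$. Then $y_{i,n}=0$, and*

$$
\theta d_i\le p_i\le d_i,\qquad s_{i,0}\ge u_i .
$$

PROOF. Optimality implies $y_{i,0}\ge\dots\ge y_{i,n}$, since otherwise two copies of $i$ could profitably swap. At most $n$ bundles are nonempty, so $y_{i,n}=0$.

Let $p_{i,r}$ be the price of the bundle held by $(i,r)$. Tightness gives $p_{i,n}=0$. Neither of the copies $(i,r)$ and $(i,r+1)$ prefers the other's bundle, so

$$
\theta^{r+1}(y_{i,r}-y_{i,r+1})\le p_{i,r}-p_{i,r+1}\le\theta^r(y_{i,r}-y_{i,r+1}).
$$

Sum over $r<n$ and use $\sum_{r<n}\theta^r(y_{i,r}-y_{i,r+1})=d_i$. This gives the bounds on $p_i$. Finally, $s_{i,0}=y_{i,0}-p_i\ge u_i$. □

The second lemma converts a deviation into a competing solution of (3).

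**LEMMA 2.** *Consider the allocation found in Step 1. Let $C,T\subseteq\mathcal I$, and let $c_i$, for $i\in C$, be disjoint subsets of $\bigcup_{h\in T}f_h$. Then*

$$
\theta\sum_{i\in C}[v_i(c_i)-u_i]\le\sum_{h\in T}d_h .
$$

PROOF. We may drop from $C$ all agents with $v_i(c_i)<u_i$, as this only increases the left side. Now change the allocation to the copies as follows.

- If $i\in T\setminus C$, remove $b_{i,0}$ and move each remaining bundle from copy $r$ to copy $r-1$. The contribution of $i$ becomes $t_i$, a change of $-d_i$.
- If $i\in C\setminus T$, discard $b_{i,n}$, move the bundle of copy $r$ to copy $r+1$ for $1\le r<n$, and give $c_i$ to copy 1. Since $y_{i,n}=0$, the contribution becomes $y_{i,0}+\theta v_i(c_i)+\theta^2t_i$. The change is $\theta[v_i(c_i)-u_i]$. We call this operation *inserting* $c_i$.
- If $i\in C\cap T$, replace $b_{i,0}$ by $c_i$. The change is $[v_i(c_i)-u_i]-d_i$, which is at least $\theta[v_i(c_i)-u_i]-d_i$.

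The resulting bundles are disjoint. By optimality in (3), the changes sum to at most zero. □

**THEOREM 1.** *For every $\theta\in(0,1)$ and every solution of (4), the lattice (5) is monotone and supports $f$. The equilibrium is $\theta^{-2}$-proof, and $V(f)\ge(1-\theta)V^*$. Consequently $\rho(\alpha)\ge1-1/\sqrt\alpha$ for all $\alpha>1$.*

PROOF. Since $0\le p_i\le v_i(f_i)\le\Lambda$, the lattice is monotone, and $\pi_{f_i}=p_i$ even if $f_i$ is empty. Hence $s_i=s_{i,0}\ge0$. If $\emptyset\ne b\subseteq f_h$, then

$$
v_i(b)-\pi_b\le v_i(f_h)-p_h\le s_i
$$

by (4). No other bundle offers positive surplus. This proves (1).

Consider a deviation. If it purchases a bundle of price $\Lambda$, the left side of (2) is nonpositive. Otherwise every nonempty purchased bundle lies inside some $f_h$. Let $T$ be the set of agents $h$ that arise in this way. Applying Lemma 1, Lemma 2, and Lemma 1 again,

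$$
\sum_{i\in C}[v_i(c_i)-s_i]\le\sum_{i\in C}[v_i(c_i)-u_i]\le\frac1\theta\sum_{h\in T}d_h\le\frac1{\theta^2}\sum_{h\in T}p_h\le\frac1{\theta^2}\sum_{b\in P}\pi_b .
$$

Finally, an efficient allocation can be given to the copies $(i,0)$, so $F(G)\ge V^*$. Since $y_{i,r}\le y_{i,0}$ for all $r$, we also have $F(G)\le V(f)/(1-\theta)$. □

A market has finitely many allocations. For small enough $\theta$, the welfare bound therefore forces $f$ to be efficient.

The two extreme lattices have further properties. To prove them we use two known facts about assignment problems. Write $F_{-x}(G)$ for the optimal assignment value without copy $x$. To *empty* a member of $G$ is to replace it with the empty bundle.

- **(A)** In the price-maximizing solution of (4), $p_g$ equals the decrease in $F(G)$ caused by emptying $g$. In the price-minimizing solution, $s_x=F(G)-F_{-x}(G)$ for every copy $x$. These are Leonard's theorem [9] and its mirror image, obtained by exchanging the two sides of the assignment problem.
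- **(B)** If $G'$ is obtained by emptying members of $G$, then $F(G')-F_{-x}(G')\le F(G)-F_{-x}(G)$. This is Shapley's theorem that opposite sides of an assignment problem are complements [11].

**THEOREM 2.** *The equilibrium $(f,\overline\pi)$ is $\theta^{-1}$-proof against division.*

PROOF. It suffices to consider the purchase of a nonempty subset of some $f_h$. Obtain $G'$ by emptying $f_h$. Give the new empty bundle price zero, and keep the rest of the price-maximizing solution. By (A), the result solves (4) for $G'$.

Take an optimal assignment of $G'$, and let $u_i'$ be the corresponding floors. Lemma 1 gives $s_i\ge u_i'$. The bundles $c_i$ are disjoint from all members of $G'$, so we can insert them as in Lemma 2. Optimality in (3) then gives

$$
F(G)\ge F(G')+\theta\sum_{i\in C}[v_i(c_i)-u_i']\ge F(G)-p_h+\theta\sum_{i\in C}[v_i(c_i)-s_i].
$$

This is (2) with $\alpha=\theta^{-1}$. □

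**THEOREM 3.** *The equilibrium $(f,\underline\pi)$ is $\theta^{-1}$-proof against assembly.*

PROOF. As in Theorem 1, it suffices to consider an agent $i$ who obtains $c\subseteq\bigcup_{h\in T}f_h$ at posted prices totaling at least $\sum_{h\in T}p_h$. Obtain $G'$ by emptying $f_h$ for each $h\in T$. The first operation of Lemma 2 shows that $F(G')\ge F(G)-\sum_{h\in T}d_h$.

Give $c$ to the copy $x=(i,0)$, and assign members of $G'$ optimally to the other copies. By optimality in (3), and then (B) and (A),

$$
F(G)\ge v_i(c)+F_{-x}(G')\ge v_i(c)+F(G')-s_i .
$$

Hence $v_i(c)-s_i\le\sum_{h\in T}d_h\le\theta^{-1}\sum_{h\in T}p_h$. □

### 3.3 Example

Return to Table 1 with $\alpha=4$, so that $\theta=1/2$. The efficient allocation has welfare 11. It cannot be part of a 4-proof equilibrium, because agent 3 could assemble the pair for at most 8.

Step 1 gives A to copy $(1,0)$ and B to copy $(1,1)$, or the reverse, for a total of 15. In Step 2 the two items must have equal prices. Copy $(1,1)$ keeps that price at or below 5, and copy $(1,2)$ keeps it at or above 2.5. Agent 1 buys A, item B is unsold, and welfare is 10. Table 2 shows the extreme lattices.

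| | A | B | AB |
|---|---|---|---|
| $\overline\pi$ | 5 | 20 | 20 |
| $\underline\pi$ | 2.5 | 20 | 20 |

**Table 2: Price lattices for Table 1 with $\theta=1/2$.**

### 3.4 Discussion

The construction requires one winner determination problem and one linear program. It takes valuations as known, and we make no claim about truthful bidding. As in [14], the seller is not required to maximize revenue at the posted prices.

The option of leaving items unsold is essential for every finite $\alpha$. This follows by adapting an example of Dobzinski et al. [5]. Let $n$ small agents value any nonempty bundle at $1,1/2,\dots,1/n$, respectively. Let one large agent value only the full set of $n$ items, at $\alpha+1$.

Suppose that all items are allocated and $k\ge1$ small agents hold nonempty bundles. These bundles have a common price of at most $1/k$, and the large agent's bundle is free. The large agent then profits by assembling everything. So an $\alpha$-proof equilibrium that sells every item has welfare at most $\alpha+1$, although $V^*\ge\ln n$.

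## 4. LIMITS ON WELFARE

The bounds in this section apply to all price lattices, monotone or not, and allow items to remain unsold.

### 4.1 Large Markups

**THEOREM 4.** *For every $\alpha\ge1$,*

$$
\rho(\alpha)\le1-\frac1{2\sqrt{2\alpha}+2},\qquad \rho_{\rm div}(\alpha)\le1-\frac1{\alpha+1},\qquad\rho_{\rm asm}(\alpha)\le1-\frac1{2\alpha+1}.
$$

PROOF. *Assembly.* In Table 1, replace the values 10, 1, and 9 by 1, $x$, and 1, where $0<x<1/(2\alpha)$. If agents 1 and 2 both receive positive value, each pays at most $x$, and agent 3 profits by assembly. Otherwise welfare is at most 1. Since $V^*=1+x$, letting $x$ approach $1/(2\alpha)$ gives the bound.

*Division.* There are $2k$ items. One agent values a particular block of $k$ items at 1. Each of $k+1$ small buyers values any nonempty bundle at $y=(\alpha+\epsilon)/k$. If the first agent receives the block, some small buyer gets nothing, so all small buyers have zero surplus. Then $k$ of them profit by dividing the first agent's bundle. Welfare is therefore at most $(k+1)y$, while $V^*\ge1+ky$. Let $k\to\infty$ and $\epsilon\to0$.

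*General deviations.* Put $K=\lceil\sqrt{2\alpha}\rceil$, $x=1/K$, and $y=(2\alpha x+\epsilon)/k$, where $k$ is large enough that $y\le x$. There are $k$ loose items and $2K$ disjoint blocks $A_1,B_1,\dots,A_K,B_K$ of $k$ items each. For each $\ell$, match the items of $A_\ell$ with those of $B_\ell$ to form $k$ *pairs*. The agents are as follows.

- Agent $a_\ell$ has value 1 for any bundle containing $A_\ell$ or $B_\ell$.
- Agent $a'_\ell$ has value $x$ for any bundle containing $B_\ell$.
- Each of $k+1$ small buyers has value $y$ for any bundle containing a loose item or a pair.

All other values are zero. Welfare $V_0=K+1+ky$ is feasible. We show that an $\alpha$-proof equilibrium has welfare at most $V_0-1$.

Suppose a small buyer holds a pair from $A_\ell\cup B_\ell$. Then neither $a_\ell$ nor $a'_\ell$ receives positive value. Welfare is at most $(K-1)(1+x)+(k+1)y\le V_0-1$.

Suppose instead that no small buyer holds a pair. Then one of them receives zero value, so all have zero surplus. If $a_\ell$ and $a'_\ell$ both received positive value, their bundles would contain $A_\ell$ and $B_\ell$ respectively, and each would cost at most $x$. A coalition of $k$ small buyers could buy both and gain at least $ky-2\alpha x>0$. Hence these two agents contribute at most 1 for each $\ell$, and welfare is at most $K+ky=V_0-1$.

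Finally, $V_0=K+1+2\alpha/K+\epsilon\le2\sqrt{2\alpha}+2+\epsilon$. Let $\epsilon\to0$. □

Since $2\sqrt{2\alpha}+2<5\sqrt\alpha$, the loss in Theorem 1 is within a factor of five of the best possible. By Theorems 2 and 3, the loss from either restricted kind of deviation is $\Theta(1/\alpha)$. For division, it lies between $1/(\alpha+1)$ and $1/\alpha$.

### 4.2 Small Markups

**THEOREM 5.** *For every integer $D\ge2$ and every $\alpha$ with $1\le\alpha<1+1/D$,*

$$
\rho(\alpha)\le\frac{18\ln D+9}{D}.
$$

*In particular, $\rho(1)=0$, and $\rho(\alpha)=O\big((\alpha-1)\log\frac1{\alpha-1}\big)$ as $\alpha\downarrow1$.*

We build a market whose valuable bundles have levels $0,\dots,D$. Whenever many agents hold bundles below the top level, about half of them can buy the bundles of the other half and recombine the items into bundles one level higher. However, only a few agents can hold top-level bundles at the same time. We first describe this process with abstract tokens, and then realize the tokens as sets of items.

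#### 4.2.1 Tokens

Put $\beta=1+1/D$, so that $\alpha<\beta\le3/2$ and $\beta^D<3$. Put $\eta=6(\ln D)/D$. We may assume $\eta<1$, since otherwise the theorem is trivial. Let $L=3D/\eta$, and choose $\gamma>0$ with

$$
D^2\gamma\le\eta/6,\qquad LD^2\gamma\le1,\qquad 21D\gamma<(\beta-\alpha)\eta. \tag{6}
$$

Set $\tau=2^{-L}\gamma$, and choose an integer $q>DL/\tau^2+9/\gamma^2$. The agents are the $m=2^q$ points $a\in\{-1,1\}^q$.

For a real function $\psi$ on the agents and a set $S$ of coordinates, let

$$
\hat\psi(S)=\frac1m\sum_a\psi(a)\prod_{j\in S}a_j .
$$

Parseval's identity states that $\sum_S\hat\psi(S)^2=\frac1m\sum_a\psi(a)^2$.

Call coordinate $j$ *neutral* for a set $Y$ of agents if $|\widehat{1_Y}(S)|\le\tau$ whenever $j\in S$ and $|S|\le L$. By Parseval, at most $1/\tau^2$ coefficients exceed $\tau$ in absolute value. Thus at most $L/\tau^2$ coordinates fail to be neutral for $Y$.

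Given $j$, write $Y^{\pm}=\{a\in Y:a_j=\pm1\}$. Suppose that $j$ is neutral for $Y$, that $j\in R$ with $|R|\le L$, and that membership in a set $Z$ depends only on the coordinates in $R\setminus\{j\}$. Then

$$
\big|\,|Y^+\cap Z|-|Y^-\cap Z|\,\big|=m\,\Big|\sum_{S\subseteq R\setminus\{j\}}\widehat{1_Z}(S)\,\widehat{1_Y}(S\cup\{j\})\Big|\le2^L\tau m=\gamma m. \tag{7}
$$

A *move* consists of disjoint sets of agents $Y_0,\dots,Y_{D-1}$, whose union $Y$ has size at least $\eta m$, together with a coordinate $j$ neutral for every $Y_d$. Applying (7) with $Z$ the set of all agents, and using (6), we obtain

$$
\big|\,|Y_d^+|-|Y_d^-|\,\big|\le\gamma m,\qquad |Y^+|\ge\eta m/3,\qquad |Y^-|\ge\eta m/3. \tag{8}
$$

We define *tokens*, *events*, and *runs* inductively. Every token has an owner and a level. Each agent owns one *initial* token, of level 0. The empty sequence is a run, and its *state* is the set of initial tokens.

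Given a run and a move, suppose we can choose from the run's state a level-$d$ token owned by $a$, for every $d$ and every $a\in Y_d^-$. The move and these tokens form an event $e$, and the chosen tokens are its *inputs*. Its *outputs* are tokens $(e,a)$ for $a\in Y^+$. The token $(e,a)$ is owned by $a$ and has level $d+1$ if $a\in Y_d^+$. Appending $e$ gives a new run, in whose state the inputs are replaced by the outputs.

An event is identified by its move and its inputs, so the same event may appear in many runs. It cannot appear twice in one run: the first repeated event would need an input that had been created twice, which requires an earlier repetition. In particular, no run consumes a token twice.

**LEMMA 3.** *Every run has at most $L$ events. In its state, at most $3m/D$ agents own a token of level $D$.*

PROOF. Give a level-$d$ token weight $D-d$. The total weight starts at $Dm$ and is never negative. By (8) and (6), an event changes it by

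$$
\sum_{d<D}\Big[\big(D-d-\tfrac12\big)\big(|Y_d^+|-|Y_d^-|\big)-\tfrac12|Y_d|\Big]\le D^2\gamma m-\frac{\eta m}2\le-\frac{\eta m}3 .
$$

A run therefore has at most $3D/\eta=L$ events.

Fix a run. Let $R$ be the set of coordinates used by its moves, so that $|R|\le L$, and put $h(a)=\sum_{j\in R}a_j$. By Hoeffding's inequality, each of the conditions $h(a)\le-D$ and $h(a)\ge D$ holds for at most

$$
m\exp\big(-D^2/(2L)\big)=m/D
$$

agents. Call a token with owner $a$ and level $d$ *low* if $h(a)-2d\le-D$. At most $m/D$ initial tokens are low.

Consider an event of the run with coordinate $j$. An input owned by $a\in Y_d^-$ has level $d$ and $a_j=-1$. An output owned by $a\in Y_d^+$ has level $d+1$ and $a_j=1$. In both cases the token is low exactly when

$$
\sum_{j'\in R\setminus\{j\}}a_{j'}-1-2d\le-D .
$$

Applying (7) for each $d$, we see that the event increases the number of low tokens by at most $D\gamma m$. The final state thus has at most $m/D+LD\gamma m\le2m/D$ low tokens.

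If a level-$D$ token is not low, its owner has $h(a)>D$. There are at most $m/D$ such agents, and the lemma follows. □

#### 4.2.2 Items

Runs have bounded length and finitely many continuations, so there are finitely many events and tokens in all. By (8), every event has an input and an output.

An *item* is a pair $(a,\sigma)$, where $a$ is an agent and $\sigma$ is a function selecting one output of each event. Define a bundle $B(t)$ for each token $t$ recursively.

- If $t$ is the initial token of $a$, then $B(t)$ consists of all items with first component $a$.
- If $t$ is an output of $e$, then $B(t)$ consists of the items that lie in the bundle of some input of $e$ and satisfy $\sigma(e)=t$.

The initial bundles are disjoint. The output bundles of an event partition the union of its input bundles.

**LEMMA 4.** *Every $B(t)$ is nonempty. If $B(t_1),\dots,B(t_k)$ are pairwise disjoint, then some run has all of $t_1,\dots,t_k$ in its state.*

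PROOF. Draw an arc from each token to every event having it as an input, and from each event to its outputs. By the inductive definition, this graph is acyclic, and every token is reachable from an initial token. A run that creates $t$ contains every event from which $t$ is reachable.

Take a path starting at the initial token of some agent $a$ and ending at a token. Suppose $\sigma$ selects the next token on the path at each of the path's events. Then $(a,\sigma)$ lies in the bundle of every token on the path. This proves that the bundles are nonempty.

Let $E$ be the set of events from which some $t_i$ is reachable. We make two claims.

First, no $t_i$ is an input of an event in $E$. Otherwise there is a path from $t_i$ to a different token $t_\ell$. Extending it backward to an initial token gives an item in $B(t_i)\cap B(t_\ell)$.

Second, no token $t$ is an input of two distinct events $e,e'\in E$. Otherwise, take a path from $t$ through $e$ to some $t_i$, and a path from $t$ through $e'$ to some $t_\ell$, beginning with the arcs to $e$ and $e'$. If the paths shared an event, $t_i$ would be reachable from both $e$ and $e'$, and a run creating $t_i$ would consume $t$ twice. So they share no event, and in particular $t_i\ne t_\ell$. Extend both backward by the same path from an initial token to $t$. By acyclicity, its events lie on neither of the two paths. A single $\sigma$ can therefore follow both extended paths, which again gives an item in $B(t_i)\cap B(t_\ell)$.

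Now list $E$ in topological order. Each input is initial or is created earlier in the list, and by the second claim it has not yet been consumed. The list is therefore a run. By the first claim, its state contains every $t_i$. □

#### 4.2.3 Equilibria of the Market

PROOF OF THEOREM 5. Let $v_a(b)$ be the largest $\beta^d$ such that $a$ owns a level-$d$ token $t$ with $B(t)\subseteq b$. If there is no such token, let $v_a(b)=0$. These valuations are monotone, vanish on the empty bundle, and are less than 3. The initial bundles show that $V^*\ge m$.

Let $(f,\pi)$ be an $\alpha$-proof equilibrium. For each agent $a$ who receives positive value, choose a token $t_a$ attaining $v_a(f_a)$. The bundles $B(t_a)$ are disjoint, so Lemma 4 places these tokens in the state of one run. By Lemma 3, at most $3m/D$ of them have level $D$.

For $d<D$, let $Y_d$ be the set of agents whose chosen token has level $d$, and let $Y$ be the union of these sets. We claim that $|Y|<\eta m$.

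Suppose not. Put $\psi(a)=s_a$ for $a\in Y$, and $\psi(a)=0$ otherwise. Since $0\le\psi<3$, Parseval's identity shows that at most $9/\gamma^2$ coordinates have $|\hat\psi(\{j\})|>\gamma$. At most $DL/\tau^2$ coordinates fail to be neutral for some $Y_d$. By the choice of $q$, some coordinate $j$ avoids both exceptions. Writing $s(\cdot)$ for the total surplus of a set of agents, we have

$$
|s(Y^+)-s(Y^-)|\le\gamma m. \tag{9}
$$

The sets $Y_d$ and the coordinate $j$ form a move. Together with the inputs $t_a$, for $a\in Y^-$, this move forms an event $e$. The coalition $Y^+$ can therefore buy the bundles $f_a$, for $a\in Y^-$, and give each member the bundle of its output of $e$.

Let $w^\pm=\sum_{d<D}\beta^d|Y_d^\pm|$. The coalition obtains value at least $\beta w^+$, and the posted prices total $w^--s(Y^-)$. By (2), (9), and $\alpha\ge1$,

$$
\beta w^+-\alpha w^-\le s(Y^+)-\alpha s(Y^-)\le\gamma m .
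$$

By (8), $w^-\le w^++3D\gamma m$ and $w^+\ge\eta m/3$. Hence

$$
(\beta-\alpha)\frac{\eta m}3\le(\beta-\alpha)w^+\le(1+3\alpha D)\gamma m\le7D\gamma m ,
$$

which contradicts (6). This proves the claim.

At most $(\eta+3/D)m$ agents therefore receive positive value, and each receives less than 3. Thus

$$
\frac{V(f)}{V^*}\le3\Big(\eta+\frac3D\Big)=\frac{18\ln D+9}{D}.
$$

For $\alpha=1$, let $D\to\infty$. For $1<\alpha<3/2$, take $D=\lceil1/(\alpha-1)\rceil-1$. □

These markets are extremely large relative to $D$. The theorem concerns guarantees independent of market size, and we have not tried to optimize its dependence on $m$ or $n$.

## 5. RELATED WORK

The equilibrium notion (1), the use of an assignment subproblem, and the range of prices between two extreme lattices are due to Wurman and Wellman [14], who build on Leonard [9]. Bikhchandani and Ostroy [1] also require the seller to maximize revenue, and show that discriminatory prices may then be necessary. Day and Lubin [4] recover a form of anonymity by pricing artificial items.

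Conen and Sandholm [2] study anonymous pricing without the one-bundle restriction. They give a test for the existence of supporting prices and use alliances to restore existence. Fiat and Wingarten [8] study resistance to assembly, under the name multi-envy-freeness, for single-minded agents. Todo et al. [13] introduce envy-freeness of a group toward a group, which corresponds closely to (2) at $\alpha=1$, and study auction mechanisms with that property.

The closest general welfare result is the combinatorial Walrasian equilibrium of Feldman, Gravin, and Lucier [7]. In our notation they prove $1/2\le\rho_{\rm asm}(1)\le2/3$. We do not narrow that gap, and for assembly alone with $\alpha<2$ their guarantee is better than that of Theorem 3. Theorem 1 covers arbitrary coalitions that can also open bundles, and Theorem 5 shows that a markup is unavoidable for this extension. The idea that an unsold bundle can secure an agent's surplus is central to [7]. Our construction extends it to a weighted sequence of spare bundles, chosen together with the allocation.

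Feldman and Lucier [6] and Dobzinski et al. [5] strengthen the model of [7] in another direction, by requiring all items to be sold. They retain the assumption that bundles cannot be opened, and [5] lists resale among the limitations of that model.

The graph of tokens and events in Section 4.2 is an instance of the unfolding of a Petri net [10]. Lemma 4 represents tokens by sets so that disjoint sets can occur only for tokens that coexist in some state. The bound on non-neutral coordinates is the standard low-degree influence argument from the analysis of Boolean functions. In fair division without money, Conitzer et al. [3] also derive approximate guarantees for groups from the optimality of a modified welfare objective, in their case Nash welfare.

## 6. CONCLUSION

For monotone valuations and quasilinear utility, anonymous bundle prices do not require an absolute ban on recombining bundles. If the auctioneer may leave items unsold, a markup $\alpha>1$ deters every coalition at a welfare loss of at most $1/\sqrt\alpha$. This loss has the right order for all $\alpha>1$, and without a markup no constant fraction of welfare can be guaranteed.

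Two gaps remain: a constant factor in the loss for large markups, and a logarithmic factor in the welfare retained for small ones. It is also open whether a progressive auction that quotes the prices of Section 3, computed from current bids, can achieve comparable guarantees.

## 7. REFERENCES

[1] S. Bikhchandani and J. M. Ostroy. The package assignment model. *Journal of Economic Theory*, 107:377–406, 2002.

[2] W. Conen and T. Sandholm. Anonymous pricing of efficient allocations in combinatorial economies. In *Third International Joint Conference on Autonomous Agents and Multiagent Systems*, 2004.

[3] V. Conitzer, R. Freeman, N. Shah, and J. Wortman Vaughan. Group fairness for the allocation of indivisible goods. In *AAAI Conference on Artificial Intelligence*, 2019.

[4] R. Day and B. Lubin. Pricing valid cuts for price-match equilibria. arXiv:2502.15893, 2025.

[5] S. Dobzinski, M. Feldman, I. Talgam-Cohen, and O. Weinstein. Welfare and revenue guarantees for competitive bundling equilibrium. arXiv:1406.0576, 2014.

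[6] M. Feldman and B. Lucier. Clearing markets via bundles. arXiv:1401.2702, 2014.

[7] M. Feldman, N. Gravin, and B. Lucier. Combinatorial Walrasian equilibrium. *SIAM Journal on Computing*, 45(1):29–48, 2016.

[8] A. Fiat and A. Wingarten. Envy, multi envy, and revenue maximization. arXiv:0909.4569, 2009.

[9] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3):461–479, 1983.

[10] M. Nielsen, G. Plotkin, and G. Winskel. Petri nets, event structures and domains, Part I. *Theoretical Computer Science*, 13:85–108, 1981.

[11] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9:45–48, 1962.

[12] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1:111–130, 1972.

[13] T. Todo, R. Li, X. Hu, T. Mouri, A. Iwasaki, and M. Yokoo. Generalizing envy-freeness toward group of agents. In *International Joint Conference on Artificial Intelligence*, 2011.

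[14] P. R. Wurman and M. P. Wellman. AkBA: A progressive, anonymous-price combinatorial auction. In *Second ACM Conference on Electronic Commerce*, 2000.
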